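# How many knots does SNAP need? Sharp exponents for semismooth Newton continuation on correlated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** SNAP follows the LASSO path by taking a few undamped semismooth Newton steps at each knot of a grid. We determine how many knots it needs when the noise is Gaussian and the path involves $s$ predictors whose condition number is bounded by an arbitrary constant. For a polylogarithmic signal-to-noise ratio, $s^{3/4+\varepsilon}$ knots and a bounded number of steps per knot give the exact solution at every knot with high probability. This holds for every such design and every signal, and no exponent below $3/4$ works for all condition numbers. If the path has bounded slopes, the critical exponent is $1/2$. Above it, even one step per knot is uniformly accurate. Below it, the final output can be wrong by a constant multiple of the penalty level, however many steps are taken.

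**2010 MR Subject Classification** 62J07, 49M15, 90C33

## 1 Introduction

This paper studies the grid used by the semismooth Newton algorithm for pathwise optimization (SNAP) of Huang et al. (2018). The data follow the model
$$y=X\beta^\dagger+\eta ,\tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ is fixed and has centered columns of length $\sqrt n$. The task is to solve the LASSO problem
$$\min_{\beta\in\mathbb R^p}\ \frac1{2n}\|X\beta-y\|_2^2+\lambda\|\beta\|_1\tag{1.2}$$
at knots $\lambda_0>\dots>\lambda_N$. At each knot SNAP takes up to $K$ Newton steps, starting from its output at the previous knot.

Huang et al. report that the cost of SNAP is almost unaffected by sparsity, correlation and noise level, and they use $(N,K)=(100,1)$ by default. However, the steps have no line search, and they can cycle when the predictors are correlated. The only safeguard is that successive knots are close together. We ask how close they must be.

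### 1.1 Contributions

Let $s$ be the number of predictors that the path may use, and let $v$ be the velocity of the primal-dual path. We show that about $\max_\lambda(s+\|v(\lambda)\|_3^3)^{1/2}$ knots make SNAP exact (Theorem 3.1). The $s$ predictors need not be nearly orthogonal, and there is no condition on the smallest coefficient.

This number is always $O(s^{3/4})$, and it is $O(s^{1/2})$ when the slopes are bounded. In the second case we also bound the error of the default choice $K=1$ (Theorem 3.2). Explicit designs show that both exponents are optimal (Theorems 4.1 and 4.2).

### 1.2 Related work

The Newton step is the primal-dual active set step of Hintermüller et al. (2002). Fan et al. (2014) analyzed it with continuation for noiseless data, under a restricted isometry constant of order $T^{-1/2}$, where $T=\|\beta^\dagger\|_0$. Huang et al. (2018) allow noise. They require mutual coherence at most $1/(4T)$, a minimum signal strength, $K\ge T$ and a shifted iteration, and they conclude sign consistency rather than exact solution of (1.2). Both papers also prove one-step convergence from a point that already identifies the active set.

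Ben Gharbia and Gilbert (2012) showed that the corresponding iteration for P-matrix complementarity problems converges in dimension at most two and can cycle from dimension three on. Curtis et al. (2015) gave a positive definite example of cycling. Our upper bound uses a perturbed form of the two-dimensional fact, and Lemma 4.1 rescales the example of Curtis et al. The role of nearly degenerate coordinates is familiar from mesh-independence theory (Hintermüller and Ulbrich, 2004). Papadopoulos and Hintermüller (2026) study iteration growth under mesh refinement.

The LASSO path can have exponentially many pieces (Mairal and Yu, 2012). It has polynomially many after a random perturbation of the design (Li and Singer, 2018; Sharma, 2026). We share this smoothed viewpoint, but our only randomness is the noise in (1.1). Ndiaye et al. (2019) bound grid sizes when each subproblem is solved to a given tolerance, and Zhu and Liu (2021) analyze one Newton step per knot for smooth problems. We know of no earlier sharp bound on the number of knots that SNAP needs on general correlated designs.

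### 1.3 Notation

Put $\Sigma=X'X/n$, $c=X'y/n$ and $\tau=\sigma/\sqrt n$, where $\sigma^2$ is the noise variance. Each $\beta$ has a dual vector $d=c-\Sigma\beta$, and we write $z=\beta+d$. Soft thresholding is $T_\lambda$. Inequalities and absolute values of vectors and matrices are entrywise. Matrix norms are induced norms, and $\|\cdot\|$ is the spectral norm.

### 1.4 Organization

Section 2 describes the algorithm and the assumptions. Sections 3 and 4 state the upper and lower bounds. Section 5 relates them to LARS and the strong rule, and Section 6 concludes. The appendices contain background and proofs.

## 2 A description of SNAP and the setting

### 2.1 The algorithm

The KKT condition for (1.2) is $\beta=T_\lambda(z)$. A *Newton step at $\lambda$* from $z$ sets $A=\{j:|z_j|>\lambda\}$ and solves
$$\beta^+_{A^c}=0,\qquad d^+_A=\lambda\,\mathrm{sgn}(z_A),\qquad d^+=c-\Sigma\beta^+ .\tag{2.1}$$
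SNAP starts from $\beta^{(0)}=0$. For $t=1,\dots,N$ it obtains $\beta^{(t)}$ from $\beta^{(t-1)}$ by $K_t\ge1$ steps at $\lambda_t$.

This is the algorithm of Huang et al. with zero shift, under two conventions. At least one step is taken at each knot. Also, the grid is fixed in advance, which amounts to rounding their starting value $\|c\|_\infty$ up to a grid point.

### 2.2 Assumptions

- **(A1)** For a set $U$ of $s$ predictors, the eigenvalues of $\Sigma_{UU}$ lie in $[1/\kappa,\kappa]$.
- **(A2)** $\eta\sim N(0,\sigma^2I)$ with $\sigma>0$.
- **(A3)** The grid is nonrandom and $\lambda_N\ge2\tau$.

Let $\hat\beta(\lambda)$ minimize (1.2) among vectors supported in $U$, with associated vectors $\hat d(\lambda)$ and $\hat z(\lambda)$. Define
$$\mathcal E=\{\|c\|_\infty\le\lambda_0,\ \text{and }|\hat d_j(\lambda_t)|\le\lambda_t-\tau\text{ for all }j\notin U,\ 1\le t\le N\}.$$
On $\mathcal E$, each $\hat\beta(\lambda_t)$ is the unique solution of the full problem (1.2).

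**Remark 2.1.** The second requirement in $\mathcal E$ is empty if $s=p$. For $p\gg n$, suppose that $\mathrm{supp}(\beta^\dagger)\subset U$ and that the irrepresentable condition $\|\Sigma_{U^cU}\Sigma_{UU}^{-1}\|_\infty\le1-a$ holds. For $j\notin U$,
$$\hat d_j=\Sigma_{jU}\Sigma_{UU}^{-1}\hat d_U+X_j'(I-P_U)\eta/n,$$
where $P_U$ projects on the span of $X_U$. Hence $P(\mathcal E)\ge1-4/p$ if $a\lambda_N\ge\tau(1+2\sqrt{\log p})$ and $\lambda_0\ge\|\Sigma\beta^\dagger\|_\infty+2\tau\sqrt{\log p}$.

The velocity $v(\lambda)=\partial_\lambda\hat z_U(\lambda)$ exists almost surely at each knot. By Appendix A, $\|v\|_2\le2\kappa^2\sqrt s$. Finally, let
$$B=\max\Big\{1,\ \frac N\tau\max_t(\lambda_{t-1}-\lambda_t)\Big\}.$$
For a geometric grid $\lambda_t=\lambda_0\gamma^t$ we have $B\le\max\{1,(\lambda_0/\tau)\log(\lambda_0/\lambda_N)\}$, so $B$ is essentially a signal-to-noise ratio.

## 3 Exactness and error bounds

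### 3.1 Exactness at every knot

**Theorem 3.1.** *Assume (A1)–(A3). Let $0<\varepsilon<1$, $V\ge s$ and*
$$N^{2-\varepsilon}\ge B^3V,\qquad K_t\ge K_0:=2\lceil129/\varepsilon\rceil+2\quad\text{for all }t .$$
*Outside an event of probability at most $C(\kappa,\varepsilon)N^{-\varepsilon/2}$, the following holds. If $\mathcal E$ occurs and $\|v(\lambda_t)\|_3^3\le V$ for all $t$, then*
$$\beta^{(t)}=\hat\beta(\lambda_t),\qquad t=1,\dots,N .$$
*For $V=8\kappa^6s^{3/2}$ the condition on $v$ always holds.*

**Remark 3.1.** The following heuristic explains the bound. With mesh $h\tau$, coordinate $j$ moves by about $h\tau|v_j|$ per knot. Because of the noise, it lies that close to its threshold with probability about $h|v_j|$. Isolated crossings and interacting pairs are harmless, so failure needs three interacting coordinates near their thresholds at once. The expected number of such triples along the path is about $Nh^3\|v\|_3^3$.

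### 3.2 One step per knot

**Theorem 3.2.** *Assume (A1)–(A3). Let $0<\varepsilon<1$, $L\ge1$ and $N^{2-\varepsilon}\ge B^3L^3s$. There is $C=C(\kappa,\varepsilon)$ such that, outside an event of probability at most $CN^{-\varepsilon/2}$, the following holds. If $\mathcal E$ occurs and $\|v(\lambda_t)\|_\infty\le L$ for all $t$, then for every choice of $K_t\ge1$,*
$$\max_t\|\beta^{(t)}-\hat\beta(\lambda_t)\|_\infty\le\tau\,\frac{LB(\log N)^C}{N}.$$

Under the same conditions, Theorem 3.1 with $V=L^3s$ gives exactness when $K_t\ge K_0$. The slopes are bounded whenever $\|\Sigma_{UU}\|_\infty$ and $\max_{A\subset U}\|\Sigma_{AA}^{-1}\|_\infty$ are bounded. This includes matrices of bounded bandwidth and condition number (Demko et al., 1984).

## 4 Lower bounds

Both constructions use the positive definite correlation matrix and the vector
$$R=\begin{pmatrix}1&\frac56&-\frac5{2\sqrt7}\\[2pt] \frac56&1&-\frac5{3\sqrt7}\\[2pt] -\frac5{2\sqrt7}&-\frac5{3\sqrt7}&1\end{pmatrix},\qquad q=\Big(6,\ 2,\ -\frac{18}{\sqrt7}\Big)'.$$
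For $A\subset\{1,2,3\}$, consider the equations
$$d-\lambda\mathbf 1=\rho-M\beta,\qquad\beta_{A^c}=0,\qquad d_A=\lambda\mathbf 1.\tag{4.1}$$
When $(M,\rho)=(R,q)$, direct substitution gives the following table.

| $A$ | $z-\lambda\mathbf 1$ | successor of $A$ |
|---|---|---|
| $\{1,2,3\}$ | $(36,\,-18,\,6\sqrt7)$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-4,\,-4/3,\,-4\sqrt7)$ | $\emptyset$ |
| $\emptyset$ | $(6,\,2,\,-18/\sqrt7)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(156,\,-108,\,12/\sqrt7)/11$ | $\{1,3\}$ |
| $\{1\}$ | $(6,\,-3,\,-3/\sqrt7)$ | $\{1\}$ |

Every negative entry is below $-1$. Homogeneity and continuity therefore give the next lemma.

**Lemma 4.1.** *There is $\varepsilon_0\in(0,1/2)$ such that the following holds whenever $\theta>0$, $\|M-R\|\le\varepsilon_0$ and $\|\rho/\theta-q\|_\infty\le\varepsilon_0$. For each $A$ in the table, the solution of (4.1) has $z_j>\lambda$ on the successor of $A$ and $z_j<\lambda-\theta$ elsewhere. In each of the first four rows, $\beta_1$ differs by at least $5\theta$ from its value in the last row.*

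In the next two theorems $p=s<n$, and limits are taken as $s\to\infty$.

**Theorem 4.1.** *There are absolute constants $\kappa,L,c_0>0$ with the following property for large $s$. Take any geometric grid with $\lambda_N\ge\tau\log s$, $\lambda_0\ge2\lambda_N$ and $1-\gamma\le c_0$, and put $h=(1-\gamma)\lambda_N/\tau$. There are $X$ and $\beta^\dagger$ for which (A1) holds, $\|v\|_\infty\le L$ always, and under (A2), $P(\mathcal E)\to1$ and*
$$P\big(\|\beta^{(N)}-\hat\beta(\lambda_N)\|_\infty\ge c_0\lambda_N\text{ for every choice of }K_t\ge1\big)\ge1-e^{-c_0s\min(1,h)^2}.$$

Thus the number of knots must be at least of order $\sqrt s\,\lambda_N/\tau$. In particular, less noise requires more knots.

Call the geometric grid with $\lambda_0=\tau\log^2s$ and $\lambda_N=\tau\log s$ the *standard grid*. It has $B\le\log^3s$ for large $s$.

**Theorem 4.2.** *For each $\varepsilon>0$ there are $\kappa,c_1>0$ with the following property. Take the standard grid with $\log s\le N\le s^{3/4-\varepsilon}$. There are $X$ and $\beta^\dagger$ for which (A1) holds and, under (A2), with probability tending to one, $\mathcal E$ occurs and SNAP is inexact at some knot for every choice of $1\le K_t\le c_1\log s$.*

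For the standard grid, a suitably large bounded $K$, and $N\ge\log s$, the results combine as follows.

| Class of designs | Exact on $\mathcal E$, with high probability | Some design fails |
|---|---|---|
| bounded condition number | $N\ge s^{3/4+\varepsilon}$ | $N\le s^{3/4-\varepsilon}$, with $\kappa=\kappa(\varepsilon)$ |
| bounded condition number and slopes | $N\ge s^{1/2+\varepsilon}$ | $N\le s^{1/2}$ |

## 5 Connections with LARS and the strong rule

LARS (Efron et al., 2004) changes one variable at a time, so it needs at least $s$ steps to reach a model of size $s$. On the standard grid, SNAP reaches the same exact solution with $O(s^{3/4+\varepsilon})$ linear solves. An average knot therefore passes over polynomially many breakpoints. This compares numbers of steps only, since a LARS step is a cheaper rank-one update.

The sequential strong rule (Tibshirani et al., 2012) is motivated by the bound $|\partial_\lambda\hat d_j|\le1$. Huang et al. point out that their method does not assume such a bound. Theorem 3.1 confirms that exactness needs none. The slopes still matter, because bounding the primal and dual slopes by a constant lowers the critical exponent from $3/4$ to $1/2$.

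## 6 Concluding remarks

With Gaussian noise, continuation alone globalizes the undamped Newton iteration on well-conditioned designs. The required grid grows with the model size, but sublinearly. These results concern SNAP and are not lower bounds for other LASSO solvers. They are asymptotic, and the constants have not been optimized.

Three questions remain open. The critical exponent for a single fixed $\kappa$ may be below $3/4$. The required number of knots grows at least linearly in the signal-to-noise ratio, while our upper bound has exponent about $3/2$. Finally, we analyze $K=1$ only through a bound on $\|v\|_\infty$.

## Appendices

We rescale so that $\tau=1$.

### A Background

Suppose $\Sigma$ is $s\times s$ with eigenvalues in $[1/\kappa,\kappa]$. The path is continuous and piecewise linear. On a piece with support $A$, we have $\partial_\lambda\hat\beta_A=-\Sigma_{AA}^{-1}\mathrm{sgn}(\hat\beta_A)$ and $\partial_\lambda\hat d=-\Sigma\,\partial_\lambda\hat\beta$. Hence
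$$\|v\|_2\le2\kappa^2\sqrt s.\tag{A.1}$$

For fixed $\lambda$, the map $\hat z\mapsto c=\Sigma T_\lambda(\hat z)+\hat z-T_\lambda(\hat z)$ is a piecewise affine bijection. The vector $\hat d$ minimizes $(c-d)'\Sigma^{-1}(c-d)$ subject to $\|d\|_\infty\le\lambda$. With $\beta=\Sigma^{-1}(c-d)$, the optimality conditions of this dual problem are
$$d_j<\lambda\ \Rightarrow\ \beta_j\le0,\qquad d_j>-\lambda\ \Rightarrow\ \beta_j\ge0.\tag{A.2}$$

In (2.1), $\beta^+=T_\lambda(z)$ on $A^c$ and $d^+=z-T_\lambda(z)$ on $A$. Both maps are 1-Lipschitz. Solving $d^+-\hat d=-\Sigma(\beta^+-\hat\beta)$ for the other coordinates gives
$$\|z^+-\hat z\|_2\le C(\kappa)\|z-\hat z\|_2.\tag{A.3}$$

### B Proofs of the upper bounds

Constants here depend on $\kappa$ and $\varepsilon$. We may take $N$ large, since otherwise the probability bounds are trivial. Put
$$h=B/N,\qquad \ell=\log N,\qquad\delta=N^{-\varepsilon/16},$$
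and write $\lesssim$ for inequality up to a factor $\ell^C$. For Theorem 3.2 set $V=L^3s$. In both theorems,
$$h\ge1/N,\qquad h^3V\le N^{-1-\varepsilon},\qquad h^2s\le h^2V\le N^{-\varepsilon},\qquad s\le N^2.$$
We discard the predictors outside $U$ until the last paragraph of this appendix.

**Local coordinates.** Fix a knot $\lambda$, and let
$$\hat A=\mathrm{supp}\,\hat\beta(\lambda),\qquad\omega=\mathrm{sgn}\,\hat z(\lambda),\qquad m_j=\big||\hat z_j(\lambda)|-\lambda\big|.$$
We call $m_j$ the *margin* of $j$ and $Q=(\hat A,\omega)$ the *cell*. Almost surely no $\omega_j$ or $m_j$ vanishes.

Given $\beta$ and a parameter $\lambda'$, set $(u_j,x_j)=(\omega_j\beta_j,\ \lambda'-\omega_jd_j)$ for $j\in\hat A$, and exchange the two entries for $j\notin\hat A$. Solving $d=c-\Sigma\beta$ for $u$ gives
$$u=m+(\lambda'-\lambda)\dot m+Wx,\qquad|\dot m|\le1+|v|.\tag{B.1}$$
Up to conjugation by $\mathrm{diag}(\omega)$, and with $A=\hat A$,
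$$W=\begin{pmatrix}\Sigma_{AA}^{-1}&-\Sigma_{AA}^{-1}\Sigma_{AA^c}\\ \Sigma_{A^cA}\Sigma_{AA}^{-1}&\Sigma_{A^cA^c}-\Sigma_{A^cA}\Sigma_{AA}^{-1}\Sigma_{AA^c}\end{pmatrix}.$$
Both $W$ and $v$ depend only on $Q$. The diagonal blocks have eigenvalues in $[1/\kappa,\kappa]$. Thus $\|W\|\le C$, $|W_{ij}|=|W_{ji}|$, and for $i\ne j$,
$$W_{ii}W_{jj}-W_{ij}W_{ji}\ge\kappa^{-2}\ge\kappa^{-4}W_{ii}W_{jj}.\tag{B.2}$$

**Weights.** Call a cell *admissible* if its velocity satisfies the hypothesis of the theorem being proved. For each such cell we choose a vector $b$ with
$$b\ge h(1+|v|),\quad\sum_lW_{jl}^2b_l^2\le Cb_j^2,\quad\|b\|_2\le CN^{-\varepsilon/2},\quad\|b\|_3^3\le CN^{-1-\varepsilon}.\tag{B.3}$$
For Theorem 3.2 take $b=2Lh\mathbf 1$.

For Theorem 3.1 we use the iteration of Rubio de Francia (1984). The matrix $\Pi=(W_{jl}^2)/(2\|W\|^2)$ has row and column sums at most $1/2$, so it has norm at most $1/2$ on every $\ell_r$. With entrywise squares, put
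$$b^2=h^2\sum_{k\ge0}\Pi^k(1+|v|)^2 .$$
Then $\Pi b^2\le b^2$, and the $\ell_1$ and $\ell_{3/2}$ bounds on $b^2$ give the rest of (B.3).

Write $\|x\|_b=\max_j|x_j|/b_j$ and $F=\{j:m_j\le b_j/\delta\}$. Say that $j\neq l$ are *linked* if $|W_{jl}|\ge\delta$. A knot with an admissible cell is *regular* if:

- **(R1)** each $j\in F$ is linked to at most one member of $F$, called its partner;
- **(R2)** for all $j$, the sum of $|W_{jl}|$ over those $l\in F\setminus\{j\}$ not linked to $j$ is at most $\ell^2\delta$;
- **(R3)** for all $j$, $\sum_{l\in F}|W_{jl}|b_l\le\ell^2b_j$;
- **(R4)** $\min_jm_j\ge N^{-4}$.

The first two lemmas show that irregular knots are unlikely. The third analyzes the iteration near a regular knot.

Let $g=c-Ec\sim N(0,\Sigma)$ and $\mathcal G=\{\|g\|_\infty\le\ell,\ \|\Sigma^{-1}g\|_\infty\le\ell\}$. Then $P(\mathcal G^c)\le4N^2e^{-\ell^2/(2\kappa)}$.

**Lemma B.1.** *For every cell $Q$, set $J$ and numbers $a_j\ge0$,*
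$$P(\mathcal G,\ m_j\le a_j\text{ for all }j\in J\mid Q)\le\prod_{j\in J}e^2\ell a_j .$$

*Proof.* We may drop from $J$ every index with $a_j>1/\ell$. On the cell, the density $\varphi$ of $\hat z$ is a constant times $\exp(-g'\Sigma^{-1}g/2)$.

Take a point $\hat z$ of the event and increase its margins by $t\in[0,1/\ell]^J$. This adds to $\hat z$ a vector $\tilde t$ with entries $\pm t_j$, the signs depending only on $Q$. The new point lies in the same cell, since $\lambda\ge2$. The vector $g$ changes by $\Delta=\Sigma\tilde t_{\hat A}+\tilde t_{\hat A^c}$, where subvectors are padded with zeros. We have
$$|\Delta'\Sigma^{-1}g|\le\ell\|t\|_1\le|J|,\qquad \Delta'\Sigma^{-1}\Delta\le\kappa\|t\|_2^2\le2|J|.$$
Hence $\varphi(\hat z)\le(e^2\ell)^{|J|}\int\varphi(\hat z+\tilde t)\,dt$. Now integrate over the event. Each point of the cell is reached for a set of $t$ of volume at most $\prod a_j$, which gives the claim. ∎

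**Lemma B.2.** *With probability at least $1-CN^{-\varepsilon/2}$, every knot with an admissible cell is regular.*

*Proof.* Fix a knot, condition on an admissible cell, and intersect all events with $\mathcal G$. Put $\pi_j=e^2\ell b_j/\delta$, so that $\|\pi\|_2\le\delta^2$. By Lemma B.1, the event $J\subset F$ has probability at most $\prod_{j\in J}\pi_j$.

Each index has at most $C\delta^{-2}$ links. Since $3\pi_i\pi_j\pi_l\le\pi_i^3+\pi_j^3+\pi_l^3$, (R1) fails with probability at most
$$C\delta^{-4}\|\pi\|_3^3\le C\ell^3\delta^{-7}N^{-1-\varepsilon}\le CN^{-1-\varepsilon/2}.$$

Next let $0\le w_l\le1$ and $\|w\|_2\le C/\delta$. Expanding $\prod_l(1+(e^{w_l}-1)1_{l\in F})$ gives
$$E\Big[1_{\mathcal G}\exp\sum_{l\in F}w_l\ \Big|\ Q\Big]\le\prod_l(1+2w_l\pi_l)\le e^{2\|w\|_2\|\pi\|_2}\le2 .$$
For (R2), take $w_l=|W_{jl}|/\delta$ on the unlinked $l\ne j$ and zero elsewhere. For (R3), take $w_l=|W_{jl}|b_l/(Cb_j)$, which has $\|w\|_2\le1$ by (B.3). By Markov's inequality, these conditions fail with probability at most $4se^{-\ell^2/C}$.

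Finally, (R4) fails with probability at most $e^2\ell sN^{-4}$. Sum over the $N$ knots and add $P(\mathcal G^c)$. ∎

**Lemma B.3.** *Let $\lambda$ be regular. Put $\mathcal I=\{\lambda'\ge2:|\lambda'-\lambda|\le K_0h\}$ and*
$$\mathrm{err}(\beta)=\|\beta-\hat\beta(\lambda)\|_b+\|d-\hat d(\lambda)\|_b .$$

*(a) For $\lambda'\in\mathcal I$, $\mathrm{err}(\hat\beta(\lambda'))\lesssim1$.*

*(b) Start from a point with $\mathrm{err}\le e_0$, where $1\le e_0\le\delta^{-1/2}$, and take at most $K_0$ steps with parameters in $\mathcal I$. Then all iterates have $\mathrm{err}\lesssim e_0$. The $K_0$-th iterate has $\mathrm{err}\lesssim1$, uniformly in $e_0$. It equals $\hat\beta(\lambda)$ if all the parameters equal $\lambda$.*

*Proof.* **Step 1: inverses.** Call a nonnegative $F\times F$ matrix $T$ *tame* if $\|T\|_\infty+\|T\|_b\lesssim1$. Call it *small* if also $\|T\|_\infty\lesssim\delta$. The product of a tame and a small matrix, in either order, is small.

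Since $1/N\le b_j\le1$, a small $T$ satisfies $\|T^k\|_b\le N\|T^k\|_\infty\le N\delta^{k/2}$. Use this for $k>64/\varepsilon$, and use $\|T^k\|_b\le\|T\|_b^k$ for smaller $k$. It follows that $\sum_{k\ge0}T^k$ is tame.

Write $W_{FF}=W^0+E$, where $W^0$ keeps the diagonal and the linked entries. By (R1)–(R3), $W^0$ is block diagonal with blocks of size at most two, $|W^0|$ is tame, and $|E|$ is small. By (B.2), $Z^0=C(I+|W^0|)$ dominates $|(W^0_{DD})^{-1}|$ for every $D\subset F$. Hence the tame matrix
$$Z=\sum_{k\ge0}(Z^0|E|)^kZ^0$$
dominates $|W_{DD}^{-1}|$ for every $D\subset F$.

**Step 2: one Newton step.** Consider a step at $\lambda'\in\mathcal I$ from a point with $\mathrm{err}\le1/(2\delta)$. Then $\|z-\hat z\|_\infty\le1$, so the step uses only the signs $\omega$.

Let $D=A\,\triangle\,\hat A$ be its set of mismatches, and put $\xi=m1_D$. Each $j\in D$ has $m_j\le|z_j-\hat z_j|+K_0h$. Thus $D\subset F$ and $\|\xi\|_b\le\mathrm{err}+K_0$.

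The output satisfies $x_{D^c}=0$ and $u_D=0$. Let $\vartheta=0$ if all parameters equal $\lambda$, and $\vartheta=1$ otherwise. By (B.1) and (R3),
$$|x_F|\le Z(\xi+\vartheta K_0b)_F,\qquad\mathrm{err}(\beta^+)\lesssim\|\xi\|_b+\vartheta.\tag{B.4}$$
Induction over at most $K_0$ steps proves the first claim of (b). In particular, all these iterates have $\mathrm{err}\le1/(2\delta)$.

The point $\hat\beta(\lambda')$ is fixed by the step at $\lambda'$. As long as its error is at most $1/(2\delta)$, it therefore has $D\subset F$. On each linear piece we then have $|\partial_{\lambda'}x_F|\le Z|\dot m_F|\le Zb_F/h$. Integrating from $\lambda$ and using (R3) gives $\mathrm{err}\lesssim1$. By continuity the error never reaches $1/(2\delta)$, which proves (a).

**Step 3: pairs cannot sustain a mismatch.** From now on vectors are restricted to $F$. Number the steps $0,\dots,K_0-1$, with mismatch sets $D_k$ and vectors $\xi^k$. For the output of step $k$, write
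$$u=m+f+W^0x,\qquad f=(\lambda'-\lambda)\dot m+Ex .$$
For $j\in F$ with partner $i$, put
$$\mu_j=m_j+f_j-1_{i\in D_k}\frac{W_{ji}}{W_{ii}}(m_i+f_i),$$
and omit the last term if there is no partner.

Solve the block containing $j$. If $j\notin D_k$, then $u_j-x_j=\mu_j$. If $j\in D_k$, then $u_j-x_j$ equals $\mu_j$ divided by $W_{jj}$ or by $W_{jj}-W_{ji}W_{ij}/W_{ii}$. Both divisors lie in $(0,C]$.

Let the next parameter be $\lambda''$. By the definition of $u$ and $x$, $j\in D_{k+1}$ implies $u_j-x_j\le|\lambda''-\lambda'|$, and hence $\mu_j\le C\vartheta h$. Together with (B.4), this gives
$$\xi^{k+1}\le\Gamma\xi^k+T\xi^k+\vartheta\ell^Cb .$$
Here $T$ is small, $\Gamma_{ji}=(W_{ji})_+/W_{ii}$ for partners, and the other entries of $\Gamma$ vanish.

The matrix $\Gamma$ is tame. By (B.2), $\Gamma^2$ is diagonal with entries at most $1-\kappa^{-4}$. Apply the last display twice and use $\xi^k\le m$:
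$$\xi^{k+2}\le(1-\kappa^{-4})m+\Gamma T\xi^k+T\xi^{k+1}+\vartheta\ell^Cb .$$
Each $\xi_j^{k+2}$ is either $0$ or $m_j$, so
$$\xi^{k+2}\le\kappa^4\big(\Gamma T\xi^k+T\xi^{k+1}+\vartheta\ell^Cb\big).$$

Therefore $\zeta^k=\xi^{2k}+\xi^{2k+1}$ satisfies $\zeta^{k+1}\le T_1\zeta^k+\vartheta\ell^Cb$ with $T_1$ small, and $\|\zeta^0\|_\infty\le1$. For $k_0=\lceil129/\varepsilon\rceil$, Step 1 yields
$$\xi^{K_0-1}\le\zeta^{k_0}\le\delta^{k_0/2}\mathbf 1+\vartheta\ell^Cb,\qquad\delta^{k_0/2}<N^{-4}.$$
By (B.4), the last iterate has $\mathrm{err}\lesssim1$. If $\vartheta=0$, then (R4) forces $D_{K_0-1}=\emptyset$, so the last iterate is $\hat\beta(\lambda)$. ∎

**Proof of Theorems 3.1 and 3.2.** By Lemma B.2 we may assume that all knots are regular. On $\mathcal E$ we have $\beta^{(0)}=\hat\beta(\lambda_0)$.

For Theorem 3.1, suppose $\beta^{(t-1)}=\hat\beta(\lambda_{t-1})$. By Lemma B.3(a), this point has $\mathrm{err}\lesssim1$ at $\lambda_t$. By (b), $K_0$ steps reach $\hat\beta(\lambda_t)$. Further steps leave it unchanged, and induction applies.

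For Theorem 3.2, the vector $b=2Lh\mathbf 1$ is the same at all knots. Split the whole sequence of steps into rounds of $K_0$ steps, the last possibly shorter. Apply Lemma B.3 to each round at its last knot. By (b), a full round ends with $\mathrm{err}\le\ell^C$, where $C$ does not depend on the initial error. By (a), the next round then starts with $\mathrm{err}\le\ell^{C'}\le\delta^{-1/2}$. So every iterate has $\mathrm{err}\lesssim1$, and (a) transfers this bound to the iterate's own knot.

Finally, restore the predictors outside $U$. In both cases, the input $\beta$ of every step at $\lambda_t$ satisfies $\|\beta-\hat\beta(\lambda_t)\|_2\lesssim N^{-\varepsilon/2}$. For $j\notin U$, the Cauchy–Schwarz inequality gives
$$|d_j-\hat d_j(\lambda_t)|\le\sqrt\kappa\,\|\beta-\hat\beta(\lambda_t)\|_2<1 .$$
On $\mathcal E$, no such $j$ is ever activated. Hence the full and restricted iterations coincide. ∎

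### C Proofs of the lower bounds

Any positive definite $s\times s$ correlation matrix arises from a centered design when $n>s$. Any value of $Ec=\Sigma\beta^\dagger$ can be prescribed. SNAP acts separately on the diagonal blocks of $\Sigma$, so we may pad a design with orthogonal null predictors. Write $h_t=\lambda_t-\lambda_{t+1}$, which decreases in $t$.

**Proof of Theorem 4.1.**

**Step 1: the design.** We use $\lfloor s/(n_0+3)\rfloor$ identical blocks. A block consists of a triple $J$ and a set $G$ of $n_0$ further predictors. With $k=q-\mathbf 1$, put
$$\Sigma_{JJ}=R,\qquad\Sigma_{GG}=I,\qquad\Sigma_{JG}=-k\mathbf 1'/n_0 .$$
Here $n_0$ is a large absolute constant, so that $M=R-kk'/n_0$ is positive definite and within $\varepsilon_0$ of $R$. The blocks are fixed, so $\kappa$ and $L$ are absolute constants.

Let $a=\alpha\lambda_N$ for a small absolute constant $\alpha$. If $c_0$ is small, there is a knot $\lambda_*$ with $a/4\le\lambda_*-\lambda_N\le a/2$. Prescribe
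$$Ec_G=(\lambda_*+a)\mathbf 1,\qquad Ec_J=\lambda_*\mathbf 1-ak .$$
Then $P(\mathcal E)\to1$. When all of $G$ is active with positive signs, eliminating $\beta_G$ gives
$$d_J-\lambda\mathbf 1=\rho(\lambda)-M\beta_J,\qquad\rho(\lambda)=c_J+k\,\mathbf 1'c_G/n_0-\lambda q,\qquad E\rho(\lambda_*)=0.\tag{C.1}$$

**Step 2: validity of (C.1).** Suppose $\|c-Ec\|_\infty\le a/10$ on a block. Since $\|k\|_\infty<8$, the iterate on this block is zero while $\lambda\ge\lambda_*+9a$. At later knots, $\|c-\lambda\mathbf 1\|_\infty\le18a$.

Consider a step at such a knot that uses only positive signs. Eliminating the active part of $G$ leaves a principal submatrix of $R-rkk'/n_0$, with $0\le r\le1$. Hence the output has $\|\beta_J\|_\infty+\|z-\lambda\mathbf 1\|_\infty\le Ca$, where $C$ does not depend on $n_0$. For small $\alpha$ this gives $z>0$, so by induction no negative sign ever appears.

For $j\in G$ and large $n_0$, every iterate has
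$$z_j=c_j+k'\beta_J/n_0\ge\lambda_*+0.8a .$$
Thus (C.1) governs every step with $\lambda\le\lambda_*+a/2$.

**Step 3: the trap.** For a knot with $|\lambda_t-\lambda_*|\le1$, let $\mathcal F_t$ be the event
$$\|c_G-Ec_G\|_\infty\le1,\qquad\|\rho(\lambda_t)\|_\infty\le\varepsilon_1\min(1,h_t),$$
where $\varepsilon_1\le\varepsilon_0$ is a small absolute constant. On $\mathcal F_t$ the noise in the block is $O(1)$, so Step 2 applies for large $s$.

After any step at $\lambda_t$, we have $|z_j-\lambda_t|\le C\varepsilon_1h_t<h_t$ on $J$. So the first step at $\lambda_{t+1}$ activates all of $J$.

At each later knot $\lambda_{t'}$, Lemma 4.1 applies with $\theta=\lambda_t-\lambda_{t'}\ge h_{t'}$. Coordinates outside the successor set have $z_j<\lambda_{t'}-h_{t'}$. Hence the next step uses the successor set whether or not the knot changes. The triple stays in the first four rows of the table until the end.

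At $\lambda_N$, the set $G\cup\{1\}$ reproduces itself, so it gives the solution. The error is therefore at least $5(\lambda_t-\lambda_N)\ge a$.

**Step 4: probability.** The pair $(\rho(\lambda_*),c_G-Ec_G)$ is a fixed nondegenerate centered Gaussian vector, and $h\le h_t\le2h$. So $P(\mathcal F_t)\ge\min(1,h)^3/C$.

There are at least $\max(1,1/h)/C$ eligible knots. Their events are disjoint, because $\rho_1$ increases by $6h_t$ from one knot to the next. Each block is thus trapped with probability at least $\min(1,h)^2/C$. Independence of the blocks completes the proof. ∎

The exponent $3/4$ needs much faster coordinates. We use a binary tree whose dual problem is a flow problem with capacities proportional to $\lambda$. As $\lambda$ decreases, the flow displaced from saturated branches is sent to one leaf at a time. About $\sqrt s$ leaves move in turn, each at speed about $\sqrt s$, and each drives its own triple.

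**Proof of Theorem 4.2.** Assume $\varepsilon\le1/10$. Theorem 4.1 covers $N\le s^{0.4}$, so let $N>s^{0.4}$. Put $\Lambda=\log s$, $r=\lceil3/\varepsilon\rceil$ and $\Phi=15\cdot2^r$. Choose a constant $\Theta\ge1$ with
$$2(\Phi+4)/\Theta\le2^{-r-2},\qquad\tfrac12+\Theta^{-1/2}\le2^{-1+1/r}.$$
Let $H$ be the largest integer with $2^H\le N^{2/3+\varepsilon/2}$, and let $\alpha$ be a small absolute constant. In $[\Lambda,2\Lambda]$, the gaps $h_t$ are comparable to $h=(1-\gamma)\Lambda$. For large $s$,
$$h\ge1/N,\qquad 2^Hh\le N^{-1/4},\qquad4^{H+2}\le s .$$

**Step 1: the design.** Take a binary tree of depth $H$. A node $w$ has children $w+$ and $w-$, and parent $w'$. At depth $i$ put $n_w=4^{H+1-i}$. Each nonroot node carries a group $G_w$ of $n_w$ predictors, and each leaf $l$ also carries a triple $J_l$. This uses at most $4^{H+2}$ predictors.

For a vector $d$ on the groups, let $u_w$ be its mean on $G_w$, and for now put $u_{\rm root}=0$. Define
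$$\pi_w=\Theta\Big(u_w-\frac{u_{w+}+u_{w-}}2\Big)$$
at nonleaves, and $\pi_w=0$ at leaves. Define a symmetric matrix $\Omega$ by
$$d'\Omega d=\sum_{w\ne\rm root}\Big[\frac1{\mu_w}\sum_{j\in G_w}(d_j-u_w)^2+n_wu_w^2\Big]+\frac1\Theta\sum_wn_w\pi_w^2 .$$
On vectors that are constant on each group, $\Omega$ has eigenvalues in $[1,1+6\Theta]$. So for $j\in G_w$,
$$(\Omega^{-1})_{jj}=\mu_w(1-1/n_w)+o_w/n_w,$$
where $o_w\in(0,1]$ does not depend on the $\mu$'s. Choose $\mu_w\in[1,4/3]$ to make this equal to $1$, and give the group predictors the Gram matrix $n\Omega^{-1}$.

Let $\bar X_l$ be the average of the four columns in $G_l$. Put $X_{J_l}=\alpha\bar X_lq'+Y_l$, where the $Y_l$ are orthogonal to the groups and to each other, and
$$Y_l'Y_l/n=R_l:=R-\alpha^2(\|\bar X_l\|_2^2/n)\,qq' .$$
All columns are normalized, and (A1) holds with $\kappa$ depending only on $\varepsilon$.

Let $f=\Omega c_{\rm groups}$ and $\psi_l=Y_l'y/n$. These are independent Gaussian vectors with covariances $\Omega$ and $R_l$, and their means can be prescribed. The relation $d=c-\Sigma\beta$ becomes
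$$\beta_j+\chi_w=f_j-\frac{d_j-u_w}{\mu_w}-u_w-\pi_w+2\pi_{w'}\qquad(j\in G_w),\tag{C.2}$$
$$d_{J_l}=\psi_l+\alpha u_lq-R_l\beta_{J_l}.\tag{C.3}$$
Here $\chi_w=\alpha q'\beta_{J_w}/4$ at leaves and $\chi_w=0$ elsewhere.

Prescribe $Ef_j=\pm\Phi\Lambda$ on the group of each $\pm$ child, plus $1.8\Theta\Lambda$ at depth one. From now on we remove this extra term from $f$ and set $u_{\rm root}=0.9\Lambda$. This leaves (C.2) unchanged.

Let $\mathcal G$ be the event that every entry of $f-Ef$ is at most $\Lambda^{2/3}$ in absolute value, and that its mean on each $G_w$ is at most $\Lambda^{2/3}n_w^{-1/2}$ in absolute value. Then $P(\mathcal G)\to1$.

**Step 2: one branch.** Fix a leaf $l$ with branch $w_0,\dots,w_H=l$. Let $\varsigma_i$ be the sign of the *sibling* of $w_i$, and put $a_i=\sum_{k>i}\varsigma_k2^{i-k}$.

Call $l$ *good* if $(\varsigma_1,\varsigma_2,\varsigma_3)=(+,+,-)$ and $\varsigma_i=-\varsigma_{i-1}$ whenever $r$ divides $i$. There are at least $2^{H(1-1/r)-3}$ good leaves. For each of them,
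$$\tfrac12\le a_0\le\tfrac34,\qquad|a_i|\le1-2^{-r}\quad\text{for all }i .$$

The *branch pattern* of $l$ requires $\beta=0$ on each $G_{w_i}$, and $d=\varsigma_i\lambda$ on the group of its sibling. Write $u_i,\pi_i$ for the values at $w_i$, and $\zeta_i$ for the mean of $f-Ef$ on $G_{w_i}$. Under this pattern, averaging (C.2) gives
$$2\pi_{i-1}=\pi_i+u_i+\varsigma_i\Phi\Lambda-\zeta_i+\chi_l1_{i=H},\qquad u_{i-1}=\frac{u_i+\varsigma_i\lambda}2+\frac{\pi_{i-1}}\Theta.\tag{C.4}$$
Suppose $\lambda\in[\Lambda,2\Lambda]$ and $|u_H|,|\chi_l|,|\zeta_i|\le\Lambda^{2/3}$. Backward induction, using $a_{i-1}=(a_i+\varsigma_i)/2$, gives
$$|u_i-\lambda a_i|\le2^{-r-2}\Lambda+|u_H|,\qquad|\pi_i-\Phi\Lambda a_i|\le4\Lambda.\tag{C.5}$$

The linear part of (C.4), acting on $(u,\pi)$, is
$$\mathsf M=\frac12\begin{pmatrix}1+1/\Theta&1/\Theta\\1&1\end{pmatrix}.$$
Its norm with respect to $\max(|u|,|\pi|/\sqrt\Theta)$ is at most $2^{-1+1/r}$. Running (C.4) to the root gives
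$$0.9\Lambda=\mathsf U_l(\lambda)+k_1u_H+k_2\chi_l-\sum_i(\mathsf M^i)_{12}\,\zeta_i ,$$
where $\mathsf U_l$ is affine and nonrandom, and $(k_1,k_2)$ is the first row of $\mathsf M^H$. We have
$$2^{-H}\le k_1\le2^{-H(1-1/r)},\qquad0\le k_2\le k_1 .$$
On $\mathcal G$, the noise sum is at most $H\Lambda2^{-H(1-1/r)}=o(1)$ in absolute value.

Let $l$ be good. By (C.5), $|\mathsf U_l(\lambda)-\lambda a_0|\le2^{-r}\Lambda$ on $[\Lambda,2\Lambda]$. So $\mathsf U_l$ has slope in $[0.4,0.8]$, and it equals $0.9\Lambda$ at some $\lambda^l\in[1.1\Lambda,1.9\Lambda]$. Consequently
$$u_H=\nu_l(\tilde\lambda^l-\lambda)-\frac{k_2}{k_1}\chi_l,\qquad0.4\cdot2^{H(1-1/r)}\le\nu_l\le2^H ,$$
where $\nu_l$ is nonrandom, and $\tilde\lambda^l$ depends only on $f$ and equals $\lambda^l+o(1)$ on $\mathcal G$. Substituting in (C.3), the branch pattern gives
$$d_{J_l}-\lambda\mathbf 1=\rho_l(\lambda)-M_l\beta_{J_l},\qquad\rho_l(\lambda)=\psi_l-\lambda\mathbf 1+\alpha\nu_l(\tilde\lambda^l-\lambda)q,\tag{C.6}$$
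with $\|M_l-R\|\le\alpha^2\|q\|_2^2\le\varepsilon_0$.

Prescribe $E\psi_l=\lambda^l\mathbf 1$ for good leaves and $E\psi_l=0$ for the others. The event $\mathcal G'=\{\max_l\|\psi_l\|_\infty\le3\Lambda\}$ has probability tending to one.

**Step 3: the event $\mathcal E$.** Take $\beta=0$ and no noise in (C.2). Then $d=Ec$ is constant on groups, and $u_w+\pi_w-2\pi_{w'}=\pm\Phi\Lambda$. At a nonleaf $w$ other than the root, this gives
$$(3+1/\Theta)\pi_w=2\pi_{w'}+\tfrac12(\pi_{w+}+\pi_{w-})\pm\Phi\Lambda .$$
At the root it gives $(2+1/\Theta)\pi_w=\frac12(\pi_{w+}+\pi_{w-})+0.9\Lambda$. Evaluating at a node where $|\pi_w|$ is largest yields $\max|\pi_w|\le\Theta\Phi\Lambda$. With (C.3), it follows that $\|Ec\|_\infty=O(\Lambda)$. Since $\lambda_0=\Lambda^2$, we get $P(\mathcal E)\to1$.

**Step 4: some triple is nearly degenerate at a knot.** Condition on $f$, with $\mathcal G$ holding. For a good leaf and a knot with $|\lambda_t-\tilde\lambda^l|\le1/\nu_l$, put $\theta_t=\alpha\nu_lh_t=o(1)$ and
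$$\mathcal F_{l,t}=\{M_l^{-1}\rho_l(\lambda_t)\in(0,\varepsilon_0\theta_t/8)^3\}.$$
This event places $\psi_l$ in a set of volume at least $(\nu_lh)^3/C$, within a bounded distance of its mean.

There are at least $1/(C\nu_lh)$ such knots. Their events are disjoint, because the first entry of $\rho_l$ increases by at least $6\theta_t$ per knot. So their union has probability at least $(\nu_lh)^2/C$. The $\psi_l$ are independent, and hence the probability that no $\mathcal F_{l,t}$ occurs is at most
$$\exp\big(-2^{3H(1-1/r)}N^{-2}/C\big)\le\exp(-N^{\varepsilon/2}/C).$$

**Step 5: the branch pattern is optimal.** Assume $\mathcal G\cap\mathcal G'\cap\mathcal F_{l,t}$, and let $\lambda=\lambda_t$. Solve the dual problem of Appendix A with the extra constraints $d=\varsigma_i\lambda$ on the siblings. Then (A.2) holds at all other coordinates. By (C.2) and (C.3), the branch together with $J_l$ decouples from the subtrees below the siblings.

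On the branch, try the branch pattern with $d_{J_l}=\lambda\mathbf 1$. By (C.6), $\beta_{J_l}=M_l^{-1}\rho_l(\lambda)$ is positive and $o(1)$, and $u_H=O(1)$. By (C.2), $d_j-u_i=O(\Lambda^{2/3})$ on $G_{w_i}$. So (C.5) gives $|d_j|\le\lambda-2$ there. This candidate is feasible and satisfies (A.2), so it solves this part of the problem.

Next we claim that $|\pi_w|\le(\Phi+3)\Lambda$ at the siblings and their descendants. For small $\alpha$, (C.3) gives $|\chi_w|\le\Lambda/2$. Also $|u_w+(d_j-u_w)/\mu_w|\le\lambda\le2\Lambda$, because $\mu_w\ge1$. If $\pi_w>0$, some coordinate $j$ in a child $\tilde w$ has $d_j<u_w\le\lambda$, and so $\beta_j\le0$. Then (C.2) gives
$$2\pi_w\le(\Phi+3)\Lambda+\pi_{\tilde w}.$$
The case $\pi_w<0$ is symmetric, and induction from the leaves proves the claim.

For $j$ in the sibling of $w_i$, (C.2) and (C.5) now give
$$\varsigma_i\beta_j\ge2\varsigma_i\pi_{i-1}-6\Lambda\ge\Phi\Lambda(1+\varsigma_ia_i)-14\Lambda\ge\Lambda .$$
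So (A.2) holds at the siblings too, and we have found the LASSO solution. On the branch groups and their siblings, $\hat z(\lambda_t)$ is at distance at least $2$ from $\pm\lambda_t$. On $J_l$ it exceeds $\lambda_t$.

**Step 6: cycling.** Suppose SNAP is exact at $\lambda_t$, since otherwise we are done. Apply (A.1) and (A.3) to the tree block. Every iterate at $\lambda_{t+1}$ lies within $C^{K_{t+1}+1}2^Hh$ of $\hat z(\lambda_t)$, and this is $o(1)$ if $c_1$ is small.

Hence all steps at $\lambda_{t+1}$ use the branch pattern and positive signs on $J_l$, and the first one activates all of $J_l$. Moreover,
$$\rho_l(\lambda_{t+1})=\rho_l(\lambda_t)+h_t\mathbf 1+\theta_tq,\qquad\|\rho_l(\lambda_t)\|_\infty\le\varepsilon_0\theta_t/2,\qquad h_t=o(\theta_t).$$
By Lemma 4.1, the triple stays in the first four rows of the table. In each of these rows, either an active coefficient has the wrong sign or $d_1>\lambda_{t+1}$. Thus $\beta^{(t+1)}\ne\hat\beta(\lambda_{t+1})$. ∎
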